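\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Autonomy: Sharp Approximation Rates\\ for One Polynomial AUTM Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An AUTM layer is the time-one map of a scalar differential equation. Its inventors suggest taking the integrand independent of time, and use polynomials in practice. We determine how well one such layer, of degree $n$ and with unrestricted coefficients, approximates a real-analytic map with positive derivative on a compact interval whose endpoints are not fixed. The best uniform error is $\Theta(n^{-2+1/m})$ if a Mather invariant of the map is nontrivial. It is $\exp(-\Theta(n^{1-1/m}))$ if only \'Ecalle--Voronin invariants are nontrivial, and exponentially small otherwise. Here $m$ is the multiplicity of an explicitly identified fixed point. For $(x+x^3)/2$ on $[-2,2]$, which a sum-of-squares flow represents exactly, the best error is $\Theta(1/n)$. It becomes $\Theta(1/\log n)$ if the log-Jacobian must also be approximated. When a nontrivial Mather invariant lies between two multiple fixed points, an algebraic lower bound holds for every autonomous integrand with $n$ monotone pieces. One additional drift parameter restores geometric convergence for all these targets.
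\end{abstract}

\section{Introduction}

Coupling and autoregressive flows are built from increasing maps of one variable. Sum-of-squares (SOS) flows \cite{sos} and unconstrained monotonic networks \cite{umnn} obtain such a map by integrating a positive function. The Atomic Unrestricted Time Machine (AUTM) of Cai, Ji, He, Ye and Xi \cite{autm} instead solves $v'=g(v,t)$ for unit time. The integrand $g$ needs no sign constraint, and reversing time gives the inverse.

The universality theorem in \cite{autm} has a rate $O(e^{-1/s})$, but $s$ is an auxiliary parameter that does not measure the size of the integrand. Remark 1 of that paper predicts good approximation power for \emph{autonomous} integrands $g(v)$. All its experiments use such integrands, mostly polynomials. This raises a concrete question: \emph{how fast does the error of an autonomous polynomial layer decrease with the degree?}

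For SOS flows the answer is immediate. If $\phi$ is analytic and $\phi'>0$ on a compact interval, polynomial approximation of $\sqrt{\phi'}$ gives geometric convergence of both the map and its log-Jacobian. We show that AUTM behaves differently. Its rate is decided by what happens when the target is \emph{iterated}, although the layer is applied only once.

\paragraph{Contributions}
The results concern one exactly integrated layer. The target is analytic with positive derivative on a compact interval and does not fix the endpoints.
\begin{itemize}
\item \textbf{A classification of rates.} Either the target is itself the time-one map of an analytic integrand, or the rate is one of $n^{-1},n^{-3/2},n^{-5/3},\dots$, or it is one of $e^{-\Theta(n^{1/2})},e^{-\Theta(n^{2/3})},\dots$. We identify which case occurs. The lower bounds allow arbitrary coefficients.
\item \textbf{Exponential cost of the log-Jacobian.} For a nonlinear polynomial target with at least two fixed points, all simple, uniform accuracy $\eps$ for the map and its log-Jacobian requires degree $e^{\Theta(1/\eps)}$.
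\item \textbf{Other integrands.} For a nonlinear polynomial target with two consecutive multiple fixed points, rational functions and free-knot splines of fixed degree also converge at most algebraically.
\item \textbf{A repair.} One scalar drift parameter gives geometric convergence for every target considered.
\end{itemize}

\section{Background}

A map $\phi$ is \emph{admissible} on $K=[a,b]$ if it is real analytic near $K$, $\phi'>0$ on $K$, and neither $a$ nor $b$ is fixed. It then has finitely many fixed points. The \emph{multiplicity} $m(p)$ of a fixed point $p$ is the order of vanishing of $\phi(x)-x$ at $p$. We call $p$ \emph{simple} if $m(p)=1$ and \emph{multiple} otherwise.

Superscripts on maps denote iterates, and $\|\cdot\|$ is the supremum norm. Positive constants $c,C$ may depend on $\phi$ and $K$, and $f\asymp h$ means $ch\le f\le Ch$.

\subsection{Autonomous AUTM layers}

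For a locally Lipschitz function $g$, let $q_g(x)=v(1)$, where $v'=g(v)$ and $v(0)=x$. The map $q=q_g$ is increasing, its inverse is $q_{-g}$, and its fixed points are the zeros of $g$. We have
\begin{equation}\label{eq:basic}
\int_x^{q(x)}\frac{du}{g(u)}=1\quad\text{if } g(x)\ne0,\qquad
g\circ q=q'g,\qquad \log q'(x)=\int_0^1g'(v(t))\,dt ,
\end{equation}
the last two for $g\in C^1$. We study
\[
E_n(\phi)=\inf_{\deg g\le n}\|q_g-\phi\|_K,\qquad
E_n^{J}(\phi)=\inf_{\deg g\le n}\big(\|q_g-\phi\|_K+\|\log q_g'-\log\phi'\|_K\big).
\]
The infima run over all real polynomials whose trajectories from $K$ exist up to time one. Changing $g$ outside these trajectories makes it globally Lipschitz, as \cite{autm} requires.

\subsection{Local generators}\label{sec:local}

Near a fixed point $p$, the map $\phi$ is the time-one map of a distinguished integrand $X_p$. We recall the classical facts \cite{milnor,iy,voronin}, taking $p=0$ and $m=m(p)$.

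If $m=1$, put $\lambda=\phi'(0)$. The Koenigs coordinate $\kappa$ is holomorphic near $0$, with $\kappa\circ\phi=\lambda\kappa$ and $\kappa'(0)=1$. For $\lambda<1$ it is the locally uniform limit of $\lambda^{-N}\phi^N$. Set $X_p=(\log\lambda)\kappa/\kappa'$.

If $m\ge2$, write $\phi(z)=z+\alpha z^m+\cdots$ and $k=m-1$. For small $r_0$ and $j$ modulo $2k$, let
\[
S_j=\Big\{0<|z|<r_0,\ \big|\arg z-\tfrac{j\pi}{k}\big|<\tfrac{3\pi}{4k}\Big\},\qquad
O_j=\Big\{0<|z|<r_0,\ \big|\arg z-\tfrac{(j+1/2)\pi}{k}\big|<\tfrac{\pi}{4k}\Big\}.
\]
\begin{enumerate}[(F1)]
\item The sectors $S_j$ are alternately attracting and repelling. Put $\phi_j=\phi$ or $\phi^{-1}$ accordingly. The $\phi_j$-orbit of a small $z\in S_j$ stays in $S_j$, and $|\phi_j^l(z)|^{-k}\asymp|z|^{-k}+l$.
\item There is a holomorphic Fatou coordinate $A_j$ on $S_j$ with $A_j\circ\phi=A_j+1$ and $A_j\sim-1/(k\alpha z^k)$. It has a holomorphic inverse on $\{|t|>L,\ |\arg(\pm t)|<2\pi/3\}$ for some $L$, with the plus sign for attracting sectors. The field $X_j=1/A_j'$ satisfies $X_j\sim\alpha z^m$ and $|X_j'/X_j|\le C/|z|$.
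\item On $O_j$ we have $X_j/X_{j+1}=h_j(e^{\pm2\pi iA_j})$, where $h_j$ is holomorphic near $0$ and $h_j(0)=1$. The sign makes the exponential tend to zero as $z\to0$.
\end{enumerate}
The fields $X_0$ and $X_k$ are real on the positive and negative axes respectively. Together with $X_p(0)=0$ they define $X_p$.

In both cases, the identity $X_p\circ\phi=\phi'X_p$ extends $X_p$ on each side up to the next fixed point. If there is none, it extends $X_p$ slightly past the corresponding end of $K\cup\phi(K)$. Away from $p$ the extension is analytic and nonzero, and its time-one map is $\phi$.

\section{Two obstructions to autonomy}

\paragraph{Obstructed gaps}
A \emph{gap} is the open interval between consecutive fixed points $p,p'$. It is \emph{obstructed} if $X_p$ and $X_{p'}$ do not coincide on it. Equivalently, the Mather invariant of $\phi$ on the gap is nontrivial \cite{ebn}.

\paragraph{Divergent fixed points}
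A fixed point $p$ is \emph{divergent} if $X_p$ is not analytic at $p$. Such a point is multiple. By Lemma \ref{lem:gevrey} below, divergence means that some $h_j$ is nonconstant, that is, the \'Ecalle--Voronin invariant of $\phi$ at $p$ is nontrivial.

\medskip
In an obstructed gap, an exact integrand must oscillate once per iteration of $\phi$ near at least one end. This suggests the rate. At distance $x$ from an end of multiplicity $m$, one iteration moves a point by about $x^m$. Degree $n$ should therefore resolve the oscillations down to $x\approx n^{-1/m}$. Switching them off over the $x^{1-m}$ iterations available at that scale costs $x^{2m-1}\approx n^{-2+1/m}$.

The difficulty in proving a lower bound is that a polynomial with huge coefficients can oscillate much faster than its degree suggests, in a region where it is relatively small. Lemma \ref{lem:bern} shows that approximating $\phi$ rules this out.

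\section{Approximation rates of autonomous AUTM layers}

All proofs are in Appendix \ref{app}. Estimates hold for all sufficiently large $n$.

\begin{theorem}[Classification of rates]\label{thm:main}
Let $\phi$ be admissible on $K$.
\begin{enumerate}[(i)]
\item If some gap is obstructed, let $m$ be the minimum of $\max\{m(p),m(p')\}$ over the obstructed gaps $(p,p')$. Then
\[
E_n(\phi)\asymp n^{-2+1/m}.
\]
\item If no gap is obstructed but some fixed point is divergent, let $m\ge2$ be the least multiplicity of a divergent fixed point. Then
\[
\exp(-Cn^{1-1/m})\le E_n(\phi)\le\exp(-cn^{1-1/m}).
\]
\item Otherwise $\phi=q_X$ on $K$ for an analytic $X$, and $E_n(\phi)\le e^{-cn}$.
\end{enumerate}
\end{theorem}

Thus convergence is geometric exactly when the target is already an autonomous analytic layer. The possible rates also have a gap: if $E_n(\phi)=O(n^{-2})$ along a subsequence, then $E_n(\phi)\le e^{-c\sqrt n}$ for all large $n$.

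Densities depend on the log-Jacobian, which can be much harder to approximate.

\begin{theorem}[Log-Jacobian]\label{thm:jac}
Let $\phi$ be admissible, with all fixed points simple and at least one obstructed gap. Then $E_n^J(\phi)\asymp1/\log n$.
\end{theorem}

Slow convergence is not confined to polynomial integrands.

\begin{theorem}[Integrands with $n$ monotone pieces]\label{thm:pieces}
Let $\phi$ be admissible, with an obstructed gap $(p,p')$ such that $m=\min\{m(p),m(p')\}\ge2$. Let $g$ be locally Lipschitz, with $q_g$ defined on $K$. If $K$ can be cut into $n$ intervals on each of which $g$ is monotone, then
\[
\|q_g-\phi\|_K\ge c\,n^{-2-1/(m-1)} .
\]
\end{theorem}

After a change of $c$, this covers rational functions of degree $n$, splines of fixed degree with $n$ free knots, and one-hidden-layer ReLU networks of width $n$.

For polynomial targets the obstructions are always present. This qualitative statement is classical in substance \cite{km,baker}. We include a short proof of the form we need.

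\begin{theorem}[Polynomial targets]\label{thm:poly}
If $\phi$ is an admissible polynomial of degree at least two, every gap is obstructed and every multiple fixed point is divergent.
\end{theorem}

Finally, very little time dependence is needed to remove both obstructions.

\begin{theorem}[One drift parameter]\label{thm:drift}
For every admissible $\phi$ there are $\beta\in\R$ and polynomials $P_n$ of degree at most $n$ with the following property. The AUTM layer with integrand $g(v,t)=P_n(v+\beta t)-\beta$ approximates $\phi$, and its log-Jacobian approximates $\log\phi'$, uniformly on $K$ within $e^{-cn}$.
\end{theorem}

\textit{Remark 1.} The lower bounds apply to one coupling or autoregressive layer with an arbitrary conditioner: fix the conditioning variables and consider the resulting scalar map. They do not extend to stacks of layers. Indeed, the layer in Theorem \ref{thm:drift} is an autonomous layer followed by a translation.

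\section{Related work}

\paragraph{Autonomous flows.}
De Nitti and Fern\'andez-Real \cite{dnfr} realize monotone transport maps exactly by autonomous fields of low regularity. They also obtain approximate transport by Lipschitz fields. These are the closest results on the model, and they give no rate in the size of the integrand. Liu, L\"u and Zuazua \cite{llz} study finite interpolation and topological obstructions for autonomous neural ODEs. Cheng, Li, Lin and Shen \cite{clls} measure the complexity of controlled flows by their time horizon. We know of no earlier sharp rate, or lower bound, in the degree of an autonomous integrand.

\paragraph{Embedding maps in flows.}
Local generators go back to Koenigs, Fatou and Szekeres \cite{szekeres}. The obstructions to exact embedding are due to Mather (see \cite{ebn}), \'Ecalle \cite{ecalle} and Voronin \cite{voronin}. The Mather invariant is continuous in the $C^2$ topology \cite{yoccoz}, but $C^1$-small perturbations can remove it \cite{bcvw}. Our algebraic and logarithmic upper bounds use the idea from \cite{bcvw} of spreading the correction over many iterations. The new points are the lower bounds, which turn these invariants into obstructions at finite degree, and the constructions that match them.

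\paragraph{Near-identity maps.}
Analytic maps near the identity are exponentially close to autonomous flows; see Gelfreich and Vieiro \cite{gv} and the references there. In those upper bounds the small parameter is the distance to the identity. Here the map is fixed and the degree grows.

\section{Examples}

By Theorems \ref{thm:main} and \ref{thm:poly}, the rate for a nonlinear polynomial target can be read from the roots of $\phi(x)-x$ in $K$. Table \ref{tab} gives four cases.

\begin{table}[ht]
\centering
\caption{Best error of one autonomous polynomial AUTM layer.}\label{tab}
\begin{tabular}{lllll}
\toprule
Target & $K$ & Fixed points & $E_n(\phi)$ & Further bound\\
\midrule
$(x+x^3)/2$ & $[-2,2]$ & three simple & $\Theta(n^{-1})$ & $E_n^J\asymp1/\log n$\\
$x+(1-x^2)^2/8$ & $[-\frac32,\frac32]$ & two double & $\Theta(n^{-3/2})$ & $\ge cn^{-3}$ with $n$ monotone pieces\\
$x+x^3$ & $[-1,1]$ & one triple & $e^{-\Theta(n^{2/3})}$ & \\
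$2x+x^3$ & $[-1,1]$ & one simple & $\le e^{-cn}$ & \\
\bottomrule
\end{tabular}
\end{table}

The first target equals $\int_0^x(\frac12+\frac32u^2)\,du$, so it is an SOS map. Every exponent in Theorem \ref{thm:main} occurs. On $[-2,2]$, take $x+\gamma(1-x^2)^m$ for case (i) and $x+\gamma x^m$ for case (ii), with $\gamma>0$ small.

\section{Summary}

One autonomous polynomial AUTM layer can approximate every admissible target, but analyticity of the target does not make the convergence fast. The fixed points and their conjugacy invariants determine the rate, and unrestricted coefficients cannot improve it. For a cubic target, uniform approximation of the map and its log-Jacobian can require exponentially large degree. One drift parameter restores geometric convergence.

\appendix
\section{Proofs}\label{app}

We use the following standard estimates; for the real-variable ones see \cite{cheney}.
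\begin{itemize}
\item \emph{Jackson.} On a fixed compact interval, $f$ is within $(C/n)^l\|f^{(l)}\|$ of a polynomial of degree at most $n$, for $1\le l\le n$.
\item \emph{Markov and Bernstein--Walsh.} If $\deg g\le n$ and $|g|\le B$ on $[-\rho,\rho]$, then $|g'|\le n^2B/\rho$ there. Also $|g(z)|\le B(C+C|z|)^n$ on $\mathbb C$, and $|g(z)|\le Be^{Cn|\operatorname{Im}z|}$ for $|z|\le\rho/2$. Here $C$ depends on $\rho$.
\item \emph{Two constants.} Let $F$ be holomorphic on a closed upper half-disc, with $|F|\le s_1$ on the diameter and $|F|\le s_2$ on the arc. Then $|F(z)|\le s_1^{1-\omega(z)}s_2^{\omega(z)}$, where $0\le\omega(z)\le C\operatorname{Im}z$ on any fixed smaller concentric half-disc.
\end{itemize}

\subsection{Regularity of the generators}

The next lemma is classical.

\begin{lemma}\label{lem:gevrey}
Let $m=m(p)\ge2$. Then $X_p$ is smooth near $p$, with $|X_p^{(l)}|\le C^{l+1}(l!)^{m/(m-1)}$. It is analytic at $p$ if and only if all $h_j$ are identically $1$.
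\end{lemma}

\begin{proof}
Take $p=0$, and let $\mathcal R_j$ be a short segment from $0$ along the bisector of $O_j$. Add Cauchy's formulas for the $X_j$ over the sectors between these segments. For small real $x\ne0$ this gives
\[
X_p(x)=H(x)+\frac1{2\pi i}\sum_j\int_{\mathcal R_j}\frac{X_{j+1}(z)-X_j(z)}{z-x}\,dz,
\]
with $H$ holomorphic near $0$. On $\mathcal R_j$ we have $|z-x|\ge c|z|$, and $|X_{j+1}-X_j|\le Ce^{-c|z|^{-k}}$ by (F3). So the integrals are smooth in $x$, also at $0$. Their $l$th derivatives, $l\ge1$, are at most $C^{l+1}l!\,\Gamma(l/k)\le C^{l+1}(l!)^{1+1/k}$.

If all $h_j\equiv1$, the integrals vanish. Conversely, suppose $X_p$ has a holomorphic extension $Y$. Then $Y\circ\phi=\phi'Y$ and $Y\sim\alpha z^m$. Thus $Y/X_j$ is constant along $\phi_j$-orbits and tends to $1$ along them. Hence $X_j=Y$ for every $j$.
\end{proof}

\subsection{Tools for the lower bounds}

Every lower bound is proved by contradiction along a sequence $n\to\infty$. We write $g=g_n$ and $q=q_{g}$, and assume $\|q-\phi\|_K\le\eps$ with $0<\eps=\eps_n\to0$. We move the fixed point under study to $0$, write $m$ for its multiplicity and $X$ for its generator, and fix a small $\rho>0$.

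Near $0$ we have $|q^{-1}-\phi^{-1}|\le C\eps$. We may therefore replace $(\phi,q,g,X)$ by $(\phi^{-1},q^{-1},-g,-X)$, and we may reflect the line. So when working on one side of $0$, we assume that it is the side $x>0$ and that $\phi(x)<x$ there.

Let $A$ be a primitive of $1/X$ on this side, $x(t)$ its inverse, and $t_0=A(\rho)$. Then $x(t)$ decreases to $0$, and
\[
x(t+1)=\phi(x(t))\asymp x(t),\qquad |X(x)|\asymp x-\phi(x)\asymp x^m .
\]
Define $\Psi=\Psi_n$ by $\Psi(t_0)=0$ and $\Psi'(t)=X(x(t))/g(x(t))$.

\begin{lemma}[Shadowing]\label{lem:shadow}
Let $0<\delta<\rho$, and let $\eta=\eps\delta^{1-2m}$ be below a small constant. Then $\Psi'>0$ on $[t_0-1,A(\delta)+1]$. For integers $N\ge0$ and $t_0\le t\le t+N\le A(\delta)$,
\begin{equation}\label{eq:shadow}
\Psi(t+N-C\eta)\le\Psi(t)+N\le\Psi(t+N+C\eta).
\end{equation}
\end{lemma}

\begin{proof}
Since $\eps\le\eta\delta^m$, we have $q(x)<x$, and hence $g(x)<0$, on the stated range. Put $Q(t)=A(q(x(t)))$. On this range
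\[
|Q(t)-t-1|\le C\eps\,x(t)^{-m}.
\]
Let $y_j=x(t+j)$. As long as $|Q^j(t)-t-j|\le1$, the next step adds an error of at most $C\eps y_j^{-m}$. Moreover,
\[
\sum_{j<N}y_j^{-m}\le C\sum_{j<N}(y_j-y_{j+1})y_j^{-2m}\le C\int_\delta^\rho y^{-2m}dy\le C\delta^{1-2m}.
\]
By induction, $|Q^j(t)-t-j|\le C\eta\le1$ for all $j\le N$. Finally $\Psi(Q^N(t))=\Psi(t)+N$ by \eqref{eq:basic}.
\end{proof}

We say that $(g_n)$ \emph{locks} on a side of $0$ if $\int_x^ydu/g_n\to\int_x^ydu/X$ for all $x,y$ on that side with $0<|x|,|y|<\rho$. By monotonicity, this convergence is locally uniform.

\begin{lemma}[Locking]\label{lem:lock}
\begin{enumerate}[(a)]
\item Suppose $\delta\to0$ and $\eps\delta^{1-2m}\to0$. Suppose also that $[t_0,A(\delta)]$ contains an interval $W_n$ of length $4$ on which $\Psi_n'=(1+o(1))\mu_n$ uniformly, with $\mu_n$ monotone, possibly constant. Then $(g_n)$ locks on this side.
\item If $(g_n)$ locks at both ends of a gap, on the sides facing the gap, then the gap is not obstructed.
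\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:shadow}, the increasing functions $\Psi_n$ are locally bounded on $[t_0,\infty)$. By Helly's theorem, every subsequence has a further subsequence converging pointwise to some $\Psi_\infty$. Choose integers $N_n\ge0$ with $N_n+[t_0,t_0+3]\subset W_n$. For $t_0<t<t_0+3$ and large $n$, \eqref{eq:shadow} gives
\[
\Psi_n(t-C\eta)\le\Psi_n(t+N_n)-N_n\le\Psi_n(t+C\eta).
\]
So the middle term tends to $\Psi_\infty(t)$ at continuity points. The same argument with $N=1$ gives $\Psi_\infty(t+1)=\Psi_\infty(t)+1$ at all continuity points $t>t_0$.

By hypothesis, the middle term differs by $o(1)$ from a convex or concave function, locally uniformly in $(t_0,t_0+3)$. Hence $\Psi_\infty(t)-t$ is convex or concave there. It is also $1$-periodic, so it is constant. Thus $\Psi_n(t)-\Psi_n(s)\to t-s$ for all $s,t>t_0$, which is locking.

(b) Let $x,y$ lie in the gap $(p,p')$. Choose $N\in\mathbb Z$ so that $\phi^N(x)$ and $\phi^N(y)$ are within $\rho$ of $p$. Since $q^N\to\phi^N$ on compact subsets of the gap, \eqref{eq:basic} gives
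\[
\int_x^y\frac{du}{g}=\int_{q^N(x)}^{q^N(y)}\frac{du}{g}\longrightarrow\int_{\phi^N(x)}^{\phi^N(y)}\frac{du}{X_p}=\int_x^y\frac{du}{X_p}.
\]
The same holds for $p'$, so $X_p=X_{p'}$ on the gap.
\end{proof}

The next lemma takes the place of a bound on the coefficients.

\begin{lemma}[Weighted maximum]\label{lem:bern}
Suppose $\deg g\le n$, $1/n\le\delta\le n^{-1/m}$ and $\eps\delta^{1-2m}\to0$. Put $w(x)=|x+i\delta|^{m+1}$, and let $M=\max_{|x|\le\rho}|g(x)|/w(x)$ be attained at $x_0$. For large $n$:
\begin{enumerate}[(a)]
\item $|g^{(l)}(x)|\le Cn^lMw(x)$ for $|x|\le\rho$ and $l=0,1,2$;
\item $|x_0|\le R\delta$, for a constant $R\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $n\delta^m\le1$, the hypotheses imply
\begin{equation}\label{eq:small}
n\eps\le n\eps\delta^{1-m}\le\eps\delta^{1-2m}\to0 .
\end{equation}
Let $B=\max_{|x|\le\rho}|g|$, so that $B\le CM$.

\textbf{A bound on a larger interval.} Choose $\rho'>\rho$ so that each of $[\rho,\rho']$ and $[-\rho',-\rho]$ is mapped into $(-\rho,\rho)$ by $\phi$ or by $\phi^{-1}$. Let $I$ be a subinterval of one of them, of length $C\eps$ with $C$ large. Its image $I'$ under the corresponding map $q^{\pm1}$ lies in $[-\rho,\rho]$ and has length at least $c|I|$. By \eqref{eq:basic},
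\[
\int_I\frac{du}{|g|}=\int_{I'}\frac{du}{|g|}\ge\frac{c|I|}{B}.
\]
Hence every point of $[-\rho',\rho']$ is within $C\eps$ of a point where $|g|\le CB$.

Let $\rho''=(\rho+\rho')/2$ and $|x_1|\le\rho''$, and put $F(z)=g(z)e^{-Ln(z-x_1)^2}$. For a large constant $L$, Bernstein--Walsh gives $|F|\le B$ on $\R\setminus[-\rho',\rho']$ and $|F|\le Be^{Cn}$ for $|\operatorname{Im}z|\le1$. Let $S=\max_\R|F|$. If $S>B$, this maximum is attained in $[-\rho',\rho']$, and the three-lines theorem gives $|F(z)|\le Se^{Cn|\operatorname{Im}z|}$ in the strip. Cauchy's estimate yields $|F'|\le CnS$ on $\R$, and therefore
\[
S\le CB+Cn\eps S .
\]
By \eqref{eq:small}, $S\le CB$ in either case. Thus $|g(x_1)|\le CB$, and so $|g|\le CMw$ on $[-\rho'',\rho'']$.

\textbf{Proof of (a).} On the upper half-disc of radius $\rho''$, the function $g(z)/(z+i\delta)^{m+1}$ is holomorphic. It is bounded by $CM$ on the diameter and by $Me^{Cn}$ on the arc. Apply the two-constants estimate, and use $g(\bar z)=\overline{g(z)}$ and $\delta\ge1/n$. We obtain $|g(z)|\le CMw(x)$ whenever $x\in[-\rho,\rho]$ and $|z-x|\le1/n$. Cauchy's estimate proves (a). In particular,
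\begin{equation}\label{eq:spike}
|g(x)|\ge\tfrac12Mw(x_0)\qquad\text{if }|x-x_0|\le c/n\text{ and }|x|\le\rho.
\end{equation}

\textbf{Proof of (b).} Let $\theta$ be a small constant, and suppose $x_0>C_0\delta/\theta$ with $C_0$ large. We use the one-sided conventions. Put $t=A(x_0)$ and $\ell=\min\{1,c_1/(nx_0^m)\}$. For small $c_1$, \eqref{eq:spike} gives
\[
\Psi'\le\frac{C}{Mx_0}\quad\text{on }[t,t+\ell].
\]
Let $N$ be least with $\phi^N(x_0)\le\theta x_0$. On $[t+N,t+N+\ell]$ the spatial variable is comparable to $\theta x_0$ and exceeds $\delta$. The definition of $M$ gives
\[
\Psi'\ge\frac{c}{M\theta x_0}\quad\text{on }[t+N,t+N+\ell].
\]
The constants in these two bounds do not depend on $\theta$.

Apply Lemma \ref{lem:shadow} with $c\theta x_0$ in place of $\delta$. For fixed $\theta$ its error is $O(\eps x_0^{1-2m})$, which is $o(\ell)$ by \eqref{eq:small}. Hence, for large $n$,
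\[
\frac{C\ell}{Mx_0}\ge\Psi(t+\ell)-\Psi(t)\ge\Psi(t+N+\tfrac34\ell)-\Psi(t+N+\tfrac14\ell)\ge\frac{c\ell}{2M\theta x_0}.
\]
This is false if $\theta$ is small enough. So (b) holds with $R=C_0/\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: lower bounds}

\begin{proof}[Case (i)]
We claim that $(g_n)$ locks on both sides of a fixed point of multiplicity $m$ whenever $\deg g_n\le n$ and $\eps=o(n^{-2+1/m})$. This suffices. If the lower bound failed along a subsequence, the claim would apply at both ends of a gap attaining the minimum in (i), contradicting Lemma \ref{lem:lock}(b). To prove the claim we may pass to further subsequences.

\textbf{Multiple points.} Let $m\ge2$. Take $\delta=\gamma_nn^{-1/m}$, where $\gamma_n\to0$ so slowly that Lemma \ref{lem:bern} applies. Then $n\delta^m\to0$ and $\eps=o(\delta^m)$. Since $|x_0|\le R\delta$,
\[
|q(x_0)-x_0|\le C\delta^m=o(1/n).
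\]
By \eqref{eq:spike}, the trajectory from $x_0$ has speed at least $Mw(x_0)/2$ throughout its unit time. Hence $M\delta^{m+1}\le C\delta^m$. Lemma \ref{lem:bern}(a) now gives $|g'|\le Cn\delta^m$ for $|x|\le2\delta$.

On either side, choose an interval $W_n\subset[A(2\delta),A(\delta)]$ of length $4$. Its spatial image has length $O(\delta^m)$. It contains an interval $[q(y),y]$ of length at least $c\delta^m$, so by \eqref{eq:basic} it contains a point where $|g|\ge c\delta^m$. The oscillation of $g$ on it is $O(n\delta^{2m})=o(\delta^m)$. Thus $g$ is constant on it up to a factor $1+o(1)$, and so is $X$. Lemma \ref{lem:lock}(a) applies.

\textbf{Simple points.} Let $m=1$ and $\delta=1/n$. Put
\[
G_n(z)=\frac{n^2}{M}\,g(z/n),\qquad Q_n(z)=n\,q(z/n).
\]
By Lemma \ref{lem:bern}, the $G_n$ are locally bounded in $C^2$, and $\max_{|z|\le R}|G_n|\ge1$. A subsequence converges locally in $C^1$ to some $G\not\equiv0$. Since $n\eps\to0$, we have $Q_n(z)\to\lambda z$ locally uniformly. By \eqref{eq:basic},
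\[
\int_0^zG_n\circ Q_n=\int_0^zQ_n'G_n=\big[Q_nG_n\big]_0^z-\int_0^zQ_nG_n' .
\]
Passing to the limit and differentiating gives $G(\lambda z)=\lambda G(z)$. As $G$ is differentiable at $0$ and $\lambda\ne1$, it follows that $G(z)=G'(0)z$ with $G'(0)\ne0$. So for every fixed $C$, the ratio $X/g$ is constant up to a factor $1+o(1)$ on $1/n\le|x|\le C/n$. Lemma \ref{lem:lock}(a) applies on both sides.
\end{proof}

\begin{proof}[Case (ii)]
Let $0$ be divergent, of multiplicity $m=k+1$. Put
\[
r=n^{-1/m},\qquad T=nr=r^{-k}=n^{1-1/m}.
\]
Call a quantity \emph{negligible} if it is $O(e^{-LT})$ for every fixed $L$. Negligibility survives multiplication by $e^{CT}$ and taking fixed positive powers. If the lower bound fails, we may assume that $\eps$ is negligible.

Let $f=g/\max_{|x|\le\rho}|g|$. Lemma \ref{lem:bern}(b), with $\delta=r/R$, gives
\begin{equation}\label{eq:notsmall}
\max_{|x|\le r}|f|\ge cr^{m+1}.
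\end{equation}
By Bernstein--Walsh, $|f(z)|\le e^{CT}$ for $|z|\le r$.

\textbf{The residual is negligible in a complex disc.} Let $D=f\circ\phi-\phi'f$. Since $f\circ q=q'f$,
\[
\int_0^xD=\int_0^x(f\circ\phi-f\circ q)+\int_0^x(q-\phi)'f .
\]
By integration by parts and Markov's inequality, this is $O(n^2\eps)$ on a fixed real neighborhood of $0$. The left side is holomorphic and bounded by $e^{Cn}$ on a fixed disc. By the two-constants estimate, it is at most $(Cn^2\eps)^{1/2}e^{CT}$ on $|z|\le2C_1r$, for any fixed $C_1$. Cauchy's estimate gives $|D|\le\sigma$ on $|z|\le C_1r$, with $\sigma>0$ negligible. By (F1), we can choose $C_1$ so that this disc contains all $\phi_j$-orbits starting on the arc $\Gamma_j=S_j\cap\{|z|=r\}$.

\textbf{The ratio $u_j=f/X_j$ is almost constant on $\Gamma_j$.} We have
\[
u_j\circ\phi-u_j=\frac{D}{X_j\circ\phi}.
\]
By (F1), (F2) and $m/k\le2$, it follows that
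\begin{equation}\label{eq:drift}
|u_j(\phi_j^l(z))-u_j(z)|\le C\sigma(T+l)^3\qquad(z\in\Gamma_j).
\end{equation}
Set $N=\lceil\sigma^{-1/4}\rceil$. Then $1/N$ is negligible, and so is the right side of \eqref{eq:drift} for $l\le C_2N$, where $C_2$ is a large constant. For $N\le l\le C_2N$, the identity $(\phi_j^l)'=(X_j\circ\phi_j^l)/X_j$ shows that the curve $\phi_j^l(\Gamma_j)$ has length at most $CTN^{-1-1/k}$.

Fix $z\in\Gamma_j$. As $l$ runs from $N$ to $C_2N$, the modulus $|\phi_j^l(z)|$ crosses an interval of length at least $cN^{-1/k}$, in steps of size $O(N^{-1-1/k})$. The polynomial $f$ has at most $n$ zeros, and $nT/N\to0$. Hence, for some such $l$, the whole curve $\phi_j^l(\Gamma_j)$ is at distance at least $cN^{-1/k}/n$ from every zero of $f$. On this curve,
\[
|u_j'/u_j|\le|f'/f|+|X_j'/X_j|\le Cn^2N^{1/k}.
\]
So $\log u_j$ varies along it by at most $Cn^2T/N$, which is negligible. Since $|u_j|\le e^{CT}$ on $\Gamma_j$, \eqref{eq:drift} shows that $u_j$ differs negligibly from a constant $d_j$ on $\Gamma_j$.

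\textbf{Contradiction.} By \eqref{eq:notsmall} and the maximum principle, $\max_j|d_j|\ge cr$. Since $X_j/X_{j+1}\to1$ on the overlaps, $|d_j|\ge cr$ for every $j$. Therefore $X_j/X_{j+1}=u_{j+1}/u_j$ has negligible oscillation on $O_j\cap\{|z|=r\}$.

By Lemma \ref{lem:gevrey}, some $h_j-1$ vanishes at $0$ to a finite order $s\ge1$. By (F2) and (F3), on the corresponding arc
\[
\Big|\frac{X_j}{X_{j+1}}-1\Big|=\exp\Big(-\Big(\frac{2\pi s}{k|\alpha|}\,|\sin(k\arg z)|+o(1)\Big)T\Big).
\]
Comparing the midpoint of the arc with a point where $|\sin(k\arg z)|=\sqrt3/2$ gives an oscillation of at least $e^{-CT}$. This is the contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: upper bounds}

All fields below are defined on a fixed compact interval $\widehat K$ containing $K\cup\phi(K)$ in its interior. By Gronwall's inequality, a small uniform perturbation of a Lipschitz field changes its time-one map on $K$ by at most a constant times the size of the perturbation.

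\begin{proof}[Cases (ii) and (iii)]
First suppose that $\phi$ has no fixed point, say $\phi(x)>x$. For small $\eta>0$, the quotient of $(a-\eta,\phi(b+\eta))$ by $x\sim\phi(x)$ is a real-analytic circle. A compact analytic manifold embeds analytically in a Euclidean space \cite{morrey}, so this circle has a nonvanishing analytic vector field. Scale it to have period one and lift it, with positive sign. This gives an analytic $X$ with $q_X=\phi$.

If there are fixed points but no obstructed gaps, the generators $X_p$ glue to a field $X$ with $q_X=\phi$. In all cases $\|X^{(l)}\|\le C^{l+1}(l!)^s$, where $s=1$ in case (iii) and, by Lemma \ref{lem:gevrey}, $s=m/(m-1)$ in case (ii). Jackson's estimate with $l=\lfloor cn^{1/s}\rfloor$ gives error $\exp(-cn^{1/s})$. Gronwall's inequality finishes the proof.
\end{proof}

\begin{proof}[Case (i)]
In each obstructed gap, call an end of larger multiplicity \emph{bad}, breaking ties arbitrarily. Let $Y$ be the generator of the other end on that gap, and the common generator elsewhere. Then $q_Y=\phi$. We modify $Y$ near each bad end, on the side facing its gap. Place that side at $x>0$, and now write $m$ for the multiplicity of this end, which is at least the number in the theorem. It suffices to show that the modification contributes an error $O(n^{-2+1/m})$.

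Let $X$ be the generator at $0$ and $A'=1/X$. The ratio $Y/X$ is $\phi$-invariant, so $Y=X\,U(A)$ for a smooth positive $1$-periodic function
\[
U(t)=\sum_j\widehat U_je^{2\pi ijt},\qquad \int_0^1\frac{dt}{U(t)}=1 .
\]

\textbf{Switching off the harmonics.} Choose a smooth even function $\psi$, supported in $[-1,1]$, with $\psi(0)=1$ and nonnegative Fourier transform. For $\nu>0$ put
\[
U_\nu(t)=\sum_j\widehat U_j\,\psi(j/\nu)e^{2\pi ijt},\qquad
V_\nu(t)=U_\nu(t)\int_0^1\frac{ds}{U_\nu(s)}=\sum_jv_j(\nu)e^{2\pi ijt}.
\]
The function $U_\nu$ is an average of translates of $U$. Hence $V_\nu\asymp1$ and $\partial_tV_\nu$ is bounded. Also $\int_0^1dt/V_\nu=1$, and $V_\nu=1$ for $\nu\le1$. Rapid decay of $\widehat U_j$ and $\psi'(0)=0$ give
\begin{equation}\label{eq:V}
\|V_\nu-U\|+\|\nu\partial_\nu V_\nu\|\le C\nu^{-2},\qquad
|(\nu\partial_\nu)^lv_j|\le C_l(1+|j|)^{-2}.
\end{equation}
Let $\nu(x)=\gamma nx^m$, with a small constant $\gamma$ chosen below. Let $\zeta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,\rho]$ and to $0$ beyond $2\rho$. Replace $Y$ on this side by
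\[
G_n(x)=X(x)V(x,A(x)),\qquad V(x,t)=\zeta(x)V_{\nu(x)}(t)+(1-\zeta(x))U(t).
\]
The fields $G_n$ are uniformly Lipschitz, and $|G_n(x)|\le Cx^m$.

\textbf{Error of the time-one map.} The flow of $G_n$ travels from $x$ to $\phi(x)$ in time
\[
\tau(x)=\int_{A(x)}^{A(x)+1}\frac{dt}{V(A^{-1}(t),t)} .
\]
For $x\le cn^{-1/m}$ we have $\tau(x)=1$. Otherwise, freeze the first argument of $V$ at $x$. That argument moves by $O(x^m)$, and $|\partial_xV|\le Cx^{-1}\nu(x)^{-2}$ by \eqref{eq:V}. The frozen integral equals $1$ for $x\le\rho$ and $1+O(n^{-2})$ for $x\ge\rho$. Thus $|\tau(x)-1|\le Cx^{m-1}\nu(x)^{-2}$, and
\[
|q_{G_n}(x)-\phi(x)|\le Cx^m|\tau(x)-1|\le Cx^{-1}n^{-2}\le Cn^{-2+1/m}.
\]

\textbf{Passing to a polynomial.} Let $G$ equal $\zeta X+(1-\zeta)Y$ on the bad sides and $Y$ elsewhere. This function is smooth and independent of $n$, so Jackson's estimate approximates it within $O(n^{-2})$. On a bad side,
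\[
G_n-G=\sum_jf_je^{2\pi ijA},\qquad f_j(x)=\zeta(x)X(x)\big(v_j(\nu(x))-\mathbf 1_{j=0}\big).
\]
Extend $f_j$ by zero. It is smooth and supported where $\nu(x)\ge\max\{1,|j|\}$. By \eqref{eq:V}, $|f_j^{(l)}(x)|\le C_l(1+|j|)^{-2}x^{m-l}$.

Choose $c_0>0$ so that, for $|\xi|\le c_0n$, the Taylor polynomial of degree $n$ approximates $e^{i\xi x}$ on $\widehat K$ within $2^{-n}$. On the support of $f_j$ we have $|2\pi jA^{(l+1)}(x)|\le C_l\gamma nx^{-l}$ for $l\ge0$. Choose $\gamma$ so that $|2\pi jA'|\le c_0n/2$ there.

For $|\xi|\ge c_0n$, the phase $2\pi jA(x)-\xi x$ has first derivative at least $|\xi|/2$ in modulus. Its derivative of order $l+1$ is $O(|\xi|x^{-l})$. Integrating by parts $m+2$ times gives
\[
\Big|\int f_je^{2\pi ijA-i\xi x}dx\Big|\le\frac{C}{(1+|j|)^2|\xi|^{m+2}}\int_{cn^{-1/m}}^{2\rho}\frac{dx}{x^2}\le\frac{Cn^{1/m}}{(1+|j|)^2|\xi|^{m+2}} .
\]
Sum over $j$ and apply Fourier inversion. The frequencies $|\xi|\ge c_0n$ contribute $O(n^{-m-1+1/m})$, which is $O(n^{-2+1/m})$. The remaining frequencies are approximated by a polynomial of degree $n$ within $O(n2^{-n})$. Take real parts, add the contributions of the bad sides, and apply Gronwall's inequality.
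\end{proof}

\subsection{Proofs of Theorems \ref{thm:jac}--\ref{thm:drift}}

\begin{proof}[Proof of Theorem \ref{thm:jac}]
\textbf{Lower bound.} Suppose the combined error is at most $\eps=o(1/\log n)$ along a sequence. Consider an end of an obstructed gap, placed at $0$. Since $q^{-1}$ is $O(\eps)$-close to $\phi^{-1}$ in $C^1$ near $0$, we may assume $\lambda<1$.

Both $q$ and $\phi$ are uniform contractions of $J=[-\rho,\rho]$. So $|q^j-\phi^j|\le C\eps$ on $J$ for all $j$, and $q$ has a fixed point $p_n=O(\eps)$. By \eqref{eq:basic}, $g(p_n)=0$ and $g'(p_n)\to\log\lambda$. Take $N=\lceil5\log n/|\log\lambda|\rceil$, so that $N\eps\to0$. Uniformly on $J$, the chain rule and integration give
\[
(q^N)'=e^{O(N\eps)}(\phi^N)'=\lambda^N(\kappa'+o(1)),\qquad q^N-p_n=\lambda^N(\kappa+o(1)).
\]
Let $B=\|g\|_J$. Markov's inequality gives $|g''|\le Cn^4B$ on $J$. Expanding $g$ at $p_n$,
\[
g=\frac{g\circ q^N}{(q^N)'}=(\log\lambda)\frac{\kappa}{\kappa'}+o(1)+O(n^4\lambda^NB)=X+o(1)+O(B/n).
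\]
Hence $B$ is bounded and $g\to X$ uniformly on $J$. So $(g_n)$ locks at both ends of the gap, contradicting Lemma \ref{lem:lock}(b).

\textbf{Upper bound.} Use $Y$ and the bad sides from the preceding proof. On a bad side, $1/Y$ has a primitive $A+P(A)$, with $P$ smooth and $1$-periodic and $1+P'>0$. Choose smooth cutoffs $\chi_n$ with values in $[0,1]$, equal to $0$ for $x\le n^{-1/2}$ and to $1$ for $x\ge n^{-1/4}$, such that $|x^l\chi_n^{(l)}|\le C_l/\log n$ for $l\ge1$. A fixed cutoff in the variable $\log x/\log n$ has these properties. Set
\[
\Phi=A+\chi_nP(A),\qquad G_n=\frac1{\Phi'}=\frac{X}{1+\chi_nP'(A)+X\chi_n'P(A)} ,
\]
and $G_n=Y$ elsewhere. For large $n$ the denominator is bounded above and below by positive constants. Thus $G_n$ is smooth, with $\|G_n^{(l)}\|\le C_ln^{(l-1)/2}$ for $l\ge1$. Moreover,
\[
\Phi\circ\phi=\Phi+1+e,\qquad e=(\chi_n\circ\phi-\chi_n)P(A),\qquad |e|+|xe'|\le C/\log n .
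\]
Let $q=q_{G_n}$. The point $\phi(x)$ is reached from $q(x)$ by flowing for time $e(x)$. Differentiating the identity for $\Phi\circ\phi$ gives
\[
\frac{\phi'}{q'}=\frac{G_n\circ\phi}{G_n\circ q}\,(1+G_ne').
\]
Since $G_n'$ is bounded, both $q-\phi$ and $\log(q'/\phi')$ are $O(1/\log n)$.

Apply Jackson's estimate to $G_n'$ with $l=6$, and integrate. This gives a polynomial of degree at most $n$ within $O(n^{-3})$ of $G_n$ in $C^1$. Its trajectories differ from those of $G_n$ by $O(n^{-3})$. By the last identity in \eqref{eq:basic}, the log-Jacobians differ by $O(n^{-3}(1+\|G_n''\|))=o(1/\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pieces}]
Suppose $\eps=o(n^{-2-1/(m-1)})$ along a sequence. At an end of the gap, of multiplicity $m'\ge m$, take $\delta=\gamma n^{-1/(m'-1)}$. For a small constant $\gamma$,
\[
A(\delta)-A(2\delta)\ge c\delta^{1-m'}\ge4n,\qquad \eps\delta^{1-2m'}=O\big(\eps n^{2+1/(m'-1)}\big)\to0 .
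\]
So $[A(2\delta),A(\delta)]$ contains an interval of length $4$ on whose spatial image $g$ is monotone. On that image $g$ has no zero, and $X$ is constant up to a factor $1+o(1)$. Lemma \ref{lem:lock}(a) gives locking at both ends, contradicting Lemma \ref{lem:lock}(b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
No nonconstant entire function $v$ satisfies $v(t+1)=\phi(v(t))$ and is bounded on a right half-plane. Indeed, every value of such a $v$ has a bounded forward orbit under $\phi$. Since $\deg\phi\ge2$, these values form a bounded set, and Liouville's theorem applies.

Suppose a gap is not obstructed, and let $v(t)$ be a real trajectory of the common generator in it. The inverse Koenigs or Fatou coordinates at the two ends extend $v$ to bounded holomorphic functions on a left and a right half-plane. The relation $v(t+1)=\phi(v(t))$ continues the first to an entire function. This function agrees with the second on the real axis, and hence on the right half-plane. That is impossible.

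Suppose a multiple fixed point is not divergent. Take a repelling sector $S_j$ and continue $v=A_j^{-1}$ to an entire function in the same way. Since $h_j\equiv1$, the difference $A_{j+1}-A_j$ is a constant $d$ on $O_j$. So $v(t)=A_{j+1}^{-1}(t+d)$ on an open set, and by (F2) and the identity theorem also on a right half-plane. That is again impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:drift}]
Choose $\beta$ so that $\phi(x)+\beta>x$ on $K$. By Theorem \ref{thm:main}(iii), $\phi+\beta=q_X$ for an analytic $X$. Choose $P_n$ converging geometrically to $X$ in $C^1(\widehat K)$, where $\widehat K$ is now the interval associated with $\phi+\beta$. If $v'=P_n(v+\beta t)-\beta$, then $y=v+\beta t$ solves $y'=P_n(y)$. The layer is therefore $q_{P_n}-\beta$. Gronwall's inequality and \eqref{eq:basic} give both estimates.
\end{proof}

\end{document}
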